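\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\R}{\mathbb{R}}

\title{On the identification of the noise law\\ of an autoregression from its signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the signs of a stable autoregression determine its coefficients and, up to scale, its whole noise law, when the noise has a density and light tails and a non-degeneracy condition holds at the threshold. This covers every non-zero coefficient in order one and almost every coefficient vector in higher orders. In order one, the $k$th moment is determined by the joint laws of $k+2$ signs but in general not by those of $k+1$. We deduce the consistency of a nonparametric maximum likelihood estimator based on one bit per observation.
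\end{abstract}

\section{Description of the problem}

The crudest sensor is a comparator, which reports only whether a signal lies above a fixed level. If the signal is an i.i.d.\ sequence, such a sensor reveals a single value of its distribution function. We investigate how much more it reveals when the signal has memory.

R\'asonyi \cite{ras} proved that the law of the integer part of $\sigma X+\mu$ determines $\sigma$ and $\mu$ for a class of known laws of $X$. From this he deduced the consistency of the maximum likelihood (ML) estimator for a rounded Gaussian AR(1) process. In that work the shape of the law is given, and the scale is read off from the remote levels of the quantizer. We let the shape be unknown and keep only two levels.

Let $\mathcal{M}$ be the set of absolutely continuous probability laws on $\R$ with finite moments of all orders. A \emph{model of order} $p\geq0$ is a pair $(\alpha,\nu)\in\R^p\times\mathcal{M}$ such that the roots $\lambda_1,\ldots,\lambda_p$ of $z^p-\alpha_1z^{p-1}-\cdots-\alpha_p$ satisfy $0<|\lambda_i|<1$. It defines the stationary process
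$$
X_n=\alpha_1X_{n-1}+\cdots+\alpha_pX_{n-p}+\varepsilon_n,\quad n\in\mathbb{Z},
$$
where the $\varepsilon_n$ are i.i.d.\ with law $\nu$. We observe
$$
Y_n:=s(X_n),\qquad s(x):=1_{\{x\geq0\}}.
$$
The noise need not be centred, so taking the threshold to be $0$ is no restriction. Multiplying the noise by a positive constant does not change $Y$.

\begin{question}\label{qu}
Does $\mathrm{Law}(Y_n,\,n\in\mathbb{Z})$ determine $\alpha$ and, up to scale, $\nu$?
\end{question}

For centred Gaussian signals the correlations follow from the signs by the arcsine law \cite{vv}, and estimators for autoregressions were built on this in \cite{kedem,cam}. With binary sensors, an unknown noise law has been estimated with the help of designed inputs \cite{wyz}, or bypassed by means of observed inputs and a median condition \cite{guo}. Here there is no input. Closest in spirit is \cite{gll}, where serial dependence identifies an unknown additive noise law, but from real-valued observations. We know of no earlier answer to Question \ref{qu}, even for $p=1$.

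In Section \ref{ident} we answer it affirmatively for laws determined by their moments, under Assumptions \ref{thr} and \ref{roots}. The noise may be bounded and its density may be irregular. The proof starts from an expansion in Appell polynomials, a familiar tool for linear processes \cite{at,hh}. The new step is an induction in which multiplication by $s$ raises the degree of the polynomials that can be observed. Section \ref{limits} shows that for $p=1$ both the threshold condition and the number of signs used are sharp. Section \ref{mle} treats ML estimation. Heavy-tailed noise and multiplicatively dependent roots are left open, and no rates of convergence are claimed.

\section{Identification of the coefficients and the noise law}\label{ident}

Fix a model of order $p\geq1$. By Lemma \ref{exp} below, $X_0$ has a smooth density $f$. We impose two conditions.

\begin{assumption}\label{thr}
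We have $f(0)>0$, and each of the $2^p$ values of $(Y_1,\ldots,Y_p)$ has positive probability.
\end{assumption}

\begin{assumption}\label{roots}
If $\lambda_1^{k_1}\cdots\lambda_p^{k_p}=1$ with integers $k_i$, then all the $k_i$ are zero.
\end{assumption}

\begin{remark}\label{when}{\rm
Assumption \ref{thr} holds if $\nu$ has support $\R$: then $(X_1,\ldots,X_p)$ has support $\R^p$, and $f(0)>0$ by \eqref{conv} below. For $p=1$ it reduces to $f(0)>0$, and Assumption \ref{roots} is automatic. For any $p$, Assumption \ref{roots} holds for Lebesgue-almost every $\alpha$. Indeed, clear the denominators in a given non-trivial relation and multiply the difference of its two sides over all permutations of the roots. The result is a non-zero polynomial in $\alpha$, and there are countably many relations.}
\end{remark}

Put $\xi_n:=(X_n,\ldots,X_{n-p+1})^\top$ and $u:=(1,0,\ldots,0)^\top$. Then $\xi_n=A\xi_{n-1}+\varepsilon_nu$, where the companion matrix $A$ has eigenvalues $\lambda_i$ and $u,Au,\ldots,A^{p-1}u$ is a basis. We regard $s$ as a function on $\R^p$ through the first coordinate $x_1$. For a Borel function $g:\R^p\to\mathbb{C}$ of polynomial growth, let
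$$
Tg(x):=Eg(Ax+\varepsilon_0u),\qquad \widehat g(y):=Eg(\xi_0+y).
$$
Stationarity gives $\widehat{Tg}(y)=\widehat g(Ay)$.

On polynomials, $g\mapsto\widehat g$ is an invertible differential operator with constant coefficients and zero-order coefficient $1$. The coefficients of order $j$ of its inverse depend only on the mixed moments of $\xi_0$ of order at most $j$. When $\widehat g$ is smooth, let $\Pi_kg$ be the polynomial whose transform is the homogeneous Taylor term of degree $k$ of $\widehat g$ at $0$. Then $\Pi_kT=T\Pi_k$.

\begin{lemma}\label{exp}
In every model of order $p\geq1$, $\xi_0$ has a density in the Schwartz class, so $\widehat g$ is always smooth. Let $\max_i|\lambda_i|<\gamma<1$. For every $g$ and $K$ there are $C,N$ such that
$$
\Big|T^ng(x)-\sum_{k=0}^KT^n\Pi_kg(x)\Big|\leq C\gamma^{n(K+1)}(1+|x|)^N,\quad n\geq0,\ x\in\R^p.
$$
\end{lemma}

\begin{proof}
Choose a norm on $\R^p$ in which $A$ has operator norm at most $\gamma$. Put $B:=A^p$ and let $b>1$ be the operator norm of $B^{-1}$. The law $\nu_0$ of $\sum_{i<p}\varepsilon_{-i}A^iu$ is absolutely continuous on $\R^p$. Let $\nu_j$ be its image under $B^j$.

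Take $D$ with $|g(x)|\leq C(1+|x|)^D$, and for a signed measure $\omega$ put $\|\omega\|:=\int(1+|x|)^D\,d|\omega|$. This norm is submultiplicative for convolution and does not increase under $B$. Also $\prod_j\|\nu_j\|<\infty$, since $\|\nu_j\|\leq1+C\gamma^j$.

Write $\nu_0=\sigma_0+\rho_0$, where $\sigma_0$ has a smooth, compactly supported density and
$$
\|\rho_0\|\leq\eta:=\min\{\gamma^{p(K+1)},\,b^{-(K+1)}/2\}.
$$
Let $\sigma_j,\rho_j$ be their images under $B^j$. Then $\|\rho_j\|\leq\eta$, and the derivatives of $\sigma_j$ of order at most $K+1$ have norm at most $Cb^{j(K+1)}$. In the identity
\begin{align*}
\nu_0*\cdots*\nu_{m-1}={}&\rho_0*\cdots*\rho_{m-1}\\
&+\sum_{j<m}\rho_0*\cdots*\rho_{j-1}*\sigma_j*\nu_{j+1}*\cdots*\nu_{m-1},
\end{align*}
the first term has norm at most $\eta^m$. The derivatives of order at most $K+1$ of the sum have norm at most $C\sum_j2^{-j}$, uniformly in $m$.

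The same decomposition with $m=\infty$ applies to the law of $\xi_0$, and the first term is then absent. As $K$ and $D$ can be arbitrarily large, all derivatives of this law are integrable against all polynomials. Hence it has a Schwartz density.

For the estimate we may take $n=mp$, after replacing $g$ by $T^ig$, $i<p$. The identity gives $T^ng(x)=R_m(B^mx)+S_m(B^mx)$, where $|R_m(y)|\leq C\eta^m(1+|y|)^D$ and the derivatives of $S_m$ of order at most $K+1$ are bounded by $C(1+|y|)^D$. By Taylor's formula, $T^ng=Q_n+\Delta_n$, where $Q_n$ is a polynomial of degree at most $K$ and
$$
|\Delta_n(x)|\leq C\gamma^{n(K+1)}(1+|x|)^{D+K+1}.
$$
The operator $\Pi:=\Pi_0+\cdots+\Pi_K$ fixes $Q_n$ and commutes with $T$, so $T^ng-T^n\Pi g=\Delta_n-\Pi\Delta_n$. The coefficients of $\Pi\Delta_n$ are integrals of $\Delta_n$ against fixed Schwartz functions, and the estimate follows.
\end{proof}

Let $H$ be a bounded function of $Y_j$, $j\leq0$, so that $E[Hg(\xi_n)]=E[HT^ng(\xi_0)]$ for $n\geq0$. On the range of $\Pi_k$, the operator $T$ is similar to the substitution $y\mapsto Ay$ in homogeneous polynomials of degree $k$. Its eigenvalues there are products of $k$ roots. Thus, for every $\rho>0$, the sequence $E[Hg(\xi_n)]$ is, up to $O(\rho^n)$, a finite sum of terms $c_z(n)z^n$, where the $c_z$ are polynomials and the $z$ are (possibly empty) products of roots. A sum of this kind with all $|z|>\rho$ is $O(\rho^n)$ only if it vanishes. So the sequence determines every $c_z$. We call $z$ a \emph{frequency} of the sequence if $c_z\neq0$.

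Under Assumption \ref{roots} the roots are distinct, and there is a basis of complex linear forms $\zeta_1,\ldots,\zeta_p$ with $\zeta_i(Ax)=\lambda_i\zeta_i(x)$. We have $\zeta_i(u)\neq0$, because the vectors $A^ju$ span. The forms $(A^{-j}x)_1=x_{j+1}$, $j<p$, span as well, so we may normalize by $\zeta_1+\cdots+\zeta_p=x_1$.

For a multi-index $\bk$, define the Appell polynomial $a_\bk$ by $\widehat{a_\bk}=\zeta^\bk$. Write the Taylor series of $\widehat g$ as $\sum_\bk\ell_\bk(g)\zeta^\bk$. The numbers $\lambda^\bk$ are distinct, and the expansion above becomes the asymptotic series
\begin{equation}\label{series}
E[Hg(\xi_n)]\approx\sum_\bk\ell_\bk(g)\,E[Ha_\bk(\xi_0)]\,(\lambda^\bk)^n .
\end{equation}
For $k\geq1$, the $k$th derivative at $0$ of $t\mapsto E[s(X_0+t)(X_0+t)^{k-1}]$ is $(k-1)!\,f(0)$. Therefore
\begin{equation}\label{kink}
\ell_\bk(sx_1^{k-1})=\frac{(k-1)!}{\bk!}\,f(0)\quad\mbox{ when }|\bk|=k .
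\end{equation}
What matters is that this number depends on the noise law only through $f(0)$.

Objects belonging to a second model will carry a tilde. Two models are \emph{$r$-equivalent} if
$$
\mathrm{Law}(Y_{t_1},\ldots,Y_{t_r})=\mathrm{Law}(\tilde Y_{t_1},\ldots,\tilde Y_{t_r})\quad\mbox{ for all }t_1,\ldots,t_r\in\mathbb{Z}.
$$

\begin{lemma}\label{coef}
Let $(\alpha,\nu)$ satisfy Assumptions \ref{thr} and \ref{roots}. If a model $(\tilde\alpha,\tilde\nu)$ of order $\tilde p\leq p$ is $(p+1)$-equivalent to it, then $\tilde\alpha=\alpha$ and $\tilde f(0)>0$.
\end{lemma}

\begin{proof}
A non-zero real linear form is positive on some open orthant and negative on the opposite one. By Assumption \ref{thr}, its conditional expectation at $\xi_0$ given $Y_0,\ldots,Y_{-p+1}$ is not constant. Apply this to the real or imaginary part of $\zeta_i$. We find a product $H$ of some of these $p$ signs such that $E[H(\zeta_i(\xi_0)-E\zeta_i(\xi_0))]\neq0$. By \eqref{series} and \eqref{kink}, $\lambda_i$ is a frequency of $E[HY_n]=E[\tilde H\tilde Y_n]$.

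Hence $\tilde p\geq1$ and every $\lambda_i$ is a product of the $\tilde\lambda_j$. The multiplicative group generated by the $\tilde\lambda_j$ thus has rank at least $p$. It follows that $\tilde p=p$ and that the second model satisfies Assumption \ref{roots}.

In any model of positive order, $(A\xi_0)_1$ has a Schwartz density $\varphi$, and
\begin{equation}\label{conv}
f(x)=E\varphi(x-\varepsilon_0).
\end{equation}
Suppose $\tilde f(0)=0$. Then $\tilde\varphi$ vanishes on $-\mathrm{supp}\,\tilde\nu$. This set has no isolated points, so all derivatives of $\tilde\varphi$ vanish on it. Consequently all derivatives of $\tilde f$ vanish at $0$, and $\tilde\Pi_ks=0$ for $k\geq1$. The only possible frequency of $E[\tilde H\tilde Y_n]$ is then $1$, a contradiction.

So the second model satisfies Assumption \ref{thr} too. By symmetry, every $\tilde\lambda_j$ is a non-empty product of the $\lambda_i$. Substitute these products into the expression of $\lambda_i$ in terms of the $\tilde\lambda_j$. By Assumption \ref{roots} that expression has just one factor. The two sets of roots therefore coincide.
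\end{proof}

\begin{lemma}\label{mom}
Let two $r$-equivalent models, $r\geq2$, have the same $\alpha$, satisfying Assumption \ref{roots}. If $f(0)=\tilde f(0)>0$, then $E\varepsilon_0^k=E\tilde\varepsilon_0^k$ for $k\leq r-2$.
\end{lemma}

\begin{proof}
Write $g\sim_j\tilde g$ if
$$
E[Hg(\xi_0)]=E[\tilde H\tilde g(\tilde\xi_0)]
$$
for all $H=Y_{t_1}\cdots Y_{t_i}$ with $0\leq i\leq j$ and $t_1,\ldots,t_i\leq0$, where $\tilde H:=\tilde Y_{t_1}\cdots\tilde Y_{t_i}$. This relation is linear and $1\sim_r1$. It obeys two rules:
\begin{align}
g\sim_j\tilde g\quad&\Longrightarrow\quad sg\sim_{j-1}s\tilde g,\label{r1}\\
g\sim_j\tilde g\quad&\Longrightarrow\quad \ell_\bk(g)a_\bk\sim_j\tilde\ell_\bk(\tilde g)\tilde a_\bk\quad\mbox{ for every }\bk.\label{r2}
\end{align}
For \eqref{r1}, replace $H$ by $HY_0$. For \eqref{r2}, stationarity gives $E[Hg(\xi_n)]=E[\tilde H\tilde g(\tilde\xi_n)]$ for all $n\geq0$, and we compare coefficients in \eqref{series}.

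In particular $s\sim_{r-1}s$. Put $m:=E\xi_0$ and $\tilde m:=E\tilde\xi_0$. Then \eqref{r2} and \eqref{kink} give
\begin{equation}\label{lin}
L(x-m)\sim_{r-1}L(x-\tilde m)\quad\mbox{ for every linear form }L.
\end{equation}

We prove by induction on $k\leq r-2$ that the noise moments agree up to order $k$ and that $R\sim_{r-k}R$ for every polynomial $R$ of degree at most $k$. The case $k=0$ is clear. Let $k\geq1$ and assume the claim for $k-1$.

By \eqref{r1}, $sx_1^{k-1}\sim_{r-k}sx_1^{k-1}$. By \eqref{r2} and \eqref{kink},
$$
a_\bk\sim_{r-k}\tilde a_\bk\quad\mbox{ for }|\bk|=k.
$$
The mixed moments of $\xi_0$ and $\tilde\xi_0$ agree below order $k$, so each difference $a_\bk-\tilde a_\bk$ here is a constant. Every polynomial $R$ of degree at most $k$ is a combination of these $a_\bk$ plus a polynomial of lower degree. Hence
\begin{equation}\label{const}
R\sim_{r-k}R+c(R),\qquad c(R)=ER(\xi_0)-ER(\tilde\xi_0),
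\end{equation}
where the value of the constant comes from $H=1$.

Now take $R:=x_1\zeta_1^{k-1}$ and $c:=c(R)$. By \eqref{r1},
$$
sR\sim_{r-k-1}sR+cs.
$$
Since $R$ vanishes on $\{x_1=0\}$, the function $sR$ is locally Lipschitz with gradient $s\nabla R$ almost everywhere. The linear Taylor term of $\widehat{sR}$ is therefore
$$
L(y):=E[Y_0\nabla R(\xi_0)]\cdot y.
$$
By the induction hypothesis it is the same in both models. The linear Taylor term of $\widehat s$ is $f(0)y_1$ in both models. Summing \eqref{r2} over $|\bk|=1$, we get
$$
L(x-m)\sim_{r-k-1}L(x-\tilde m)+cf(0)(x_1-\tilde m_1).
$$
Subtract \eqref{lin} and take $H=Y_0$, which is allowed because $r-k-1\geq1$. This gives $cf(0)\,\mathrm{Cov}(\tilde Y_0,\tilde X_0)=0$. The covariance is positive since $\tilde X_0$ takes both signs. So $c=0$.

As the lower mixed moments agree, $c$ is the difference between the two models in the joint cumulant of $X_0$ and $k-1$ copies of $\zeta_1(\xi_0)$. Let $\kappa_k$ be the $k$th cumulant of $\varepsilon_0$. From $\xi_0=\sum_{j\geq0}\varepsilon_{-j}A^ju$, that joint cumulant equals
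$$
\kappa_k\,\zeta_1(u)^{k-1}\sum_{j\geq0}(A^ju)_1z^j=\frac{\kappa_k\,\zeta_1(u)^{k-1}}{1-\alpha_1z-\cdots-\alpha_pz^p},\qquad z:=\lambda_1^{k-1}.
$$
The factor multiplying $\kappa_k$ is not zero, so $\kappa_k=\tilde\kappa_k$. Thus the noise moments of order $k$ agree, and so do the mixed moments of $\xi_0$ and $\tilde\xi_0$ of order $k$. All constants in \eqref{const} vanish, which completes the induction.
\end{proof}

\begin{theorem}\label{main}
Let $(\alpha,\nu)$ be a model of order $p\geq1$ satisfying Assumptions \ref{thr} and \ref{roots}. Let $(\tilde\alpha,\tilde\nu)$ be any model of order at most $p$.
\begin{enumerate}
\item[(i)] If the two models are $r$-equivalent for some $r\geq p+1$, then $\tilde\alpha=\alpha$, $\tilde f(0)>0$ and
$$
E\tilde\varepsilon_0^k=c^kE\varepsilon_0^k\quad\mbox{ for }k\leq r-2,\qquad\mbox{where }c:=f(0)/\tilde f(0).
$$
\item[(ii)] Suppose $\nu$ is determined by its moments, as is the case if $Ee^{\delta|\varepsilon_0|}<\infty$ for some $\delta>0$. Then $\mathrm{Law}(\tilde Y)=\mathrm{Law}(Y)$ holds if and only if $\tilde\alpha=\alpha$ and $\mathrm{Law}(\tilde\varepsilon_0)=\mathrm{Law}(c\varepsilon_0)$ for some $c>0$.
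\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{coef} gives the first two claims of (i). Dividing $\tilde\varepsilon_n$ by $c$ leaves $\tilde Y$ unchanged and makes the two densities equal at $0$, so Lemma \ref{mom} gives the third. For (ii), apply (i) with every $r$; the converse implication is obvious.
\end{proof}

For example, no non-Gaussian noise in $\mathcal{M}$ can make an AR(1) process reproduce the signs of a Gaussian AR(1) process with $\alpha\neq0$. A second threshold removes the remaining ambiguity of scale.

\begin{corollary}\label{two}
Let $\tau\neq\tau'$, and let $q$ be a quantizer such that $s(x-\tau)$ and $s(x-\tau')$ are functions of $q(x)$. Suppose that the model of $X-\tau$ satisfies Assumptions \ref{thr} and \ref{roots}, that $f(\tau')>0$, and that $\nu$ is determined by its moments. Then $\mathrm{Law}(q(X_n),\,n\in\mathbb{Z})$ determines $(\alpha,\nu)$ among all models of order at most $p$.
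\end{corollary}

\begin{proof}
If $\tilde X$ has the same quantized law, Theorem \ref{main} shows that $\tilde\alpha=\alpha$ and that $\tilde X-\tau$ has the law of $c(X-\tau)$. Hence
$$
P(X_0\geq\tau')=P(\tilde X_0\geq\tau')=P(X_0\geq\tau+(\tau'-\tau)/c).
$$
Since $f(\tau')>0$, this forces $c=1$.
\end{proof}

This applies to the rounding function of \cite{ras}, and equally to a sensor with only three levels.

\section{Limits of identification}\label{limits}

In this section $p=1$. We first examine the condition $f(0)>0$.

\begin{proposition}\label{gap}
Let $S:=\mathrm{supp}\,\nu$.
\begin{enumerate}
\item[(i)] If $S$ is an interval and $0<P(Y_0=1)<1$, then $f(0)>0$.
\item[(ii)] If $f(0)=0$ and $S$ contains a non-degenerate interval $J$, then every $\tilde\nu\in\mathcal{M}$ which agrees with $\nu$ outside $J$ gives, with the same $\alpha$, the same law of $Y$.
\end{enumerate}
\end{proposition}

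\begin{proof}
Let $O:=\{f>0\}$. From $f(x)=|\alpha|^{-1}Ef((x-\varepsilon_0)/\alpha)$ and the continuity of $f$ we get $S+\alpha O\subset O$. By iteration,
\begin{equation}\label{open}
\sum_{j<n}\alpha^je_j+\alpha^nx\in O\quad\mbox{ for }e_0,\ldots,e_{n-1}\in S,\ x\in O.
\end{equation}
In case (i), these points form an interval when $n$ and $x$ are fixed. For large $n$ it contains points of both signs, because $\sum_{j<n}\alpha^j\varepsilon_{-j}+\alpha^nx\to X_0$. So $0\in O$.

In case (ii), couple the noises so that for each $j$ either $\tilde\varepsilon_j=\varepsilon_j$ or both lie in $J$. Almost surely, $X_{-n}\in O$ and the segments joining $\varepsilon_j$ to $\tilde\varepsilon_j$ lie in $S$. By \eqref{open}, the segment from $X_0$ to $\sum_{j<n}\alpha^j\tilde\varepsilon_{-j}+\alpha^nX_{-n}$ lies in $O$, so it avoids $0$. Let $n\to\infty$. Since $\tilde X_0\neq0$ almost surely, $\tilde Y_0=Y_0$ almost surely. The same holds at every time.
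\end{proof}

In (ii) we may choose $\tilde\nu\neq\nu$ with $E|\tilde\varepsilon_0|=E|\varepsilon_0|$, and such a law is not a rescaling of $\nu$. Thus, if $\nu$ is determined by its moments and its support contains an interval, the answer to Question \ref{qu} in order one is affirmative exactly when $f(0)>0$.

Next we show that the bound $k\leq r-2$ in Theorem \ref{main} is optimal. In particular, no fixed number of signs identifies the noise law.

\begin{theorem}\label{sharp}
Let $0<|\alpha|\leq1/3$ and let $\nu$ be uniform on $[-1,1]$. For every $k\geq1$ there is a law $\tilde\nu\in\mathcal{M}$ on $[-1,1]$ such that $(\alpha,\nu)$ and $(\alpha,\tilde\nu)$ are $(k+1)$-equivalent and $\tilde f(0)=f(0)=1/2$, but $E\tilde\varepsilon_0^k\neq E\varepsilon_0^k$.
\end{theorem}

\begin{proof}
Consider noise laws on $[-1,1]$ whose density equals $1/2$ on $[-1/2,1/2]$. The interval $I:=[-3/2,3/2]$ is invariant for the chain and carries the law of $X_0$. On it $|\alpha x|\leq1/2$. Hence $f(0)=1/2$ and
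\begin{equation}\label{poly}
T(sx^i)(x)=E[s(\varepsilon_0)(\alpha x+\varepsilon_0)^i]+\frac{(\alpha x)^{i+1}}{2(i+1)},\quad x\in I.
\end{equation}

Put $m_i:=E\varepsilon_0^i$ and $m_i^+:=E[s(\varepsilon_0)\varepsilon_0^i]$, and define $M_i,M_i^+$ likewise for $X_0$. The functions $1,x,\ldots,x^{k+1},s,sx,\ldots,sx^k$ are linearly independent on $\{1/2\leq|x|\leq1\}$. By a bounded perturbation of the uniform density on that set, we can give $m_1,\ldots,m_{k+1},m_0^+,\ldots,m_k^+$ any values close to the original ones.

Stationarity shows that $(1-\alpha^i)M_i-m_i$ is a polynomial in $m_1,\ldots,m_{i-1}$. Integrating \eqref{poly} shows that $M_i^+-m_i^+$ is a polynomial in the $m_j^+$, $j<i$, and the $M_j$, $j\leq i+1$. This system is triangular, so $M_1,\ldots,M_{k+1},M_0^+,\ldots,M_k^+$ can also be given any values close to the original ones.

Choose $\tilde\nu$ so that $\tilde M_i=M_i$ and $\tilde M_i^+=M_i^+$ for $i<k$, while $\tilde M_k\neq M_k$. Then $\tilde m_k\neq m_k$. Since $\tilde a_k$ is monic, $\tilde M_k^+$ can be chosen at the same time so that $\tilde\ell_0(s\tilde a_k)=\ell_0(sa_k)$.

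By \eqref{poly}, $T(sa_l)$ agrees on $I$ with a polynomial of degree $l+1$. The functionals $\ell_j$ depend only on values on $I$, and $\ell_j(Tg)=\alpha^j\ell_j(g)$. So we have the exact formula
$$
T^n(sa_l)=\sum_{j=0}^{l+1}\alpha^{nj}\ell_j(sa_l)\,a_j\quad\mbox{ on }I,\quad n\geq1.
$$
For $i\leq k$, the expectation of a product of $i+1$ signs at distinct times has the form $\ell_0(sT^{n_1}(sT^{n_2}(\cdots T^{n_i}(sa_0))))$. By the last formula it is determined by $\alpha$, the time lags, $\ell_0(sa_k)$, and the numbers $\ell_j(sa_l)$ with $l<k$.

These numbers agree in the two models. Indeed, $a_l=\tilde a_l$ for $l<k$. Moreover, $\ell_j(sx^i)$ equals $\binom ijM_{i-j}^+$ for $j\leq i$, equals $1/(2i+2)$ for $j=i+1$, and vanishes for $j>i+1$ by \eqref{poly}.
\end{proof}

\section{Maximum likelihood estimation from signs}\label{mle}

We again take $p=1$, as in \cite{ras}, but now the noise law is part of the parameter. Let $\Theta:=\mathcal{A}\times\mathcal{K}$, where $\mathcal{A}\subset(-1,1)\setminus\{0\}$ is compact and $\mathcal{K}\subset\mathcal{M}$ is compact in total variation. We fix the scale by requiring that all laws in $\mathcal{K}$ have variance $1$.

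Denote by $P_\theta(y)$ the probability of a finite binary word $y$ in the stationary model $\theta$. The data $Y_1,Y_2,\ldots$ come from $\theta_*=(\alpha_*,\nu_*)\in\Theta$. Put $L_n(\theta):=\ln P_\theta(Y_1,\ldots,Y_n)$, and let $\hat\theta_n=(\hat\alpha_n,\hat\nu_n)\in\Theta$ be any function of the first $n$ observations with $L_n(\hat\theta_n)\geq\sup_\Theta L_n-1$.

\begin{theorem}\label{cons}
Suppose that $f(0)>0$ in the model $\theta_*$ and that $\nu_*$ is determined by its moments. Then, almost surely, $\hat\alpha_n\to\alpha_*$ and $\hat\nu_n\to\nu_*$ in total variation.
\end{theorem}

\begin{remark}{\rm
One may take for $\mathcal{K}$ all log-concave laws with variance $1$ and mean in a given compact interval. This set is tight and its densities are uniformly bounded. By \cite[Proposition 2]{cs}, a density which is a weak limit of log-concave densities is log-concave, and the convergence holds in an exponentially weighted $L^1$ norm. So $\mathcal{K}$ is compact. By Proposition \ref{gap}(i), the hypotheses on $\theta_*$ then reduce to $0<P(Y_1=1)<1$.}
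\end{remark}

We follow the strategy of \cite{dmoh}, which combines a submultiplicative bound on the likelihood with an event that is very unlikely under the wrong parameter. Their density assumptions are replaced here by a count of sign patterns. Let $X_j^x$ be the chain with parameter $\theta$ started from $X_0^x=x$, and set
$$
Q_\theta(y):=\sup_{x\in\R}P(s(X_j^x)=y_j,\ 1\leq j\leq m),\quad y\in\{0,1\}^m.
$$

\begin{lemma}\label{sep}
Under the hypotheses of Theorem \ref{cons}, for each $\theta\in\Theta\setminus\{\theta_*\}$ there is an $m$ such that
$$
E\ln Q_\theta(Y_1,\ldots,Y_m)<E\ln P_{\theta_*}(Y_1,\ldots,Y_m).
$$
\end{lemma}

\begin{proof}
By Theorem \ref{main} and the normalization of the variance, some word $w$, of length $l$, satisfies $3\delta:=|P_\theta(w)-P_{\theta_*}(w)|>0$. Take a large integer $b\geq l$ and put $m:=2b^2+l$. Call the sets $\{2ib+1,\ldots,2ib+l\}$, $1\leq i\leq b$, windows. Let $G$ consist of those $y\in\{0,1\}^m$ for which
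\begin{itemize}
\item the proportion of windows showing $w$ is within $\delta$ of $P_{\theta_*}(w)$, and
\item $y_1,\ldots,y_b$ is not $2$-periodic.
\end{itemize}

Let $X$ be the stationary chain with parameter $\theta=(\alpha,\nu)$, driven by the same noise as the $X^x$. Then $X_j^x=X_j+\alpha^j(x-X_0)$. Each sign $s(X_j^x)$ changes only once as $x$ increases, so the random set
$$
W:=\{(s(X_1^x),\ldots,s(X_m^x)):x\in\R\}
$$
has at most $m+1$ elements. As $Q_\theta(y)\leq P(y\in W)$,
\begin{equation}\label{count}
\sum_yQ_\theta(y)\leq m+1,\qquad\sum_{y\in G}Q_\theta(y)\leq(m+1)P(W\cap G\neq\emptyset).
\end{equation}

Let $\Gamma$ be the event that $|\alpha|^{b/2}<|X_j|\leq|\alpha|^{-b/4}$ for all $0\leq j\leq m$. Since $X_0$ is integrable and has a bounded density, $P(\Gamma^c)\leq Cm|\alpha|^{b/4}$. Put $V_j:=\sum_{i<b}\alpha^i\varepsilon_{j-i}=X_j-\alpha^bX_{j-b}$. The patterns formed by the $s(V_j)$ in different windows are i.i.d. On $\Gamma$ they coincide with those formed by the $s(X_j)$.

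Suppose $\Gamma$ occurs. If $|x-X_0|>|\alpha|^{-5b/4}$, then $s(X_j^x)=s(\alpha^j(x-X_0))$ for $j\leq b$. This sequence is $2$-periodic, so the word generated by $x$ is not in $G$. For all other $x$ we have $s(X_j^x)=s(X_j)=s(V_j)$ in every window.

Thus, on $\Gamma\cap\{W\cap G\neq\emptyset\}$, the proportion of $w$ among the i.i.d.\ patterns is within $\delta$ of $P_{\theta_*}(w)$. Its mean is within $P(\Gamma^c)\leq\delta$ of $P_\theta(w)$. Hoeffding's inequality yields
$$
\beta_b:=P(W\cap G\neq\emptyset)\leq Cm|\alpha|^{b/4}+2e^{-2\delta^2b}.
$$

The same comparison with i.i.d.\ patterns, under $\theta_*$, shows that the data satisfy the first condition defining $G$ with probability tending to $1$. So it is with the second condition. Indeed, by ergodicity the whole sequence $Y$ is $2$-periodic with probability $0$ or $1$, and the latter is impossible because $\mathrm{Cov}(Y_0,Y_{2n})\to0$ while $\mathrm{Var}(Y_0)>0$. Hence $P_{\theta_*}(G)\to1$.

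Finally, the log-sum inequality on $G$ and on its complement, together with \eqref{count}, gives
$$
E\ln\frac{Q_\theta(Y_1,\ldots,Y_m)}{P_{\theta_*}(Y_1,\ldots,Y_m)}\leq\ln2+\ln(m+1)+P_{\theta_*}(G)\ln\beta_b .
$$
The right-hand side tends to $-\infty$ as $b\to\infty$.
\end{proof}

\noindent\textsl{Proof of Theorem \ref{cons}.}
Let $h$ be the entropy rate of $Y$. By the Shannon--McMillan--Breiman theorem, $L_n(\theta_*)/n\to-h$ almost surely. Also $E\ln P_{\theta_*}(Y_1,\ldots,Y_m)\leq-mh$ for every $m$.

Fix $\theta\neq\theta_*$ and take $m$ from Lemma \ref{sep}. The probability in the definition of $Q_\theta(y)$ extends continuously to $(\alpha,\nu,x)\in\Theta\times[-\infty,\infty]$. Indeed, it is Lipschitz in $\nu$, uniformly in $(\alpha,x)$. For fixed $\nu$, continuity follows by dominated convergence, since $\alpha\neq0$ and the $X_j^x$ have no atoms. Therefore $Q_\theta(y)$ is continuous in $\theta$. So $\theta$ has an open neighbourhood $U$ such that $Q_U:=\sup_{\theta'\in U}Q_{\theta'}$ satisfies
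$$
E\ln Q_U(Y_1,\ldots,Y_m)<-mh.
$$

By the Markov property,
$$
\sup_UL_n\leq\sum_{i=0}^{\lfloor n/m\rfloor-1}\ln Q_U(Y_{im+1},\ldots,Y_{im+m}).
$$
The blocks form a stationary ergodic sequence, being a factor of an i.i.d.\ one. Hence $\limsup_nn^{-1}\sup_UL_n<-h$ almost surely, and $\hat\theta_n\notin U$ for all large $n$. The complement of any open neighbourhood of $\theta_*$ is covered by finitely many such sets $U$, and the theorem follows. \hfill$\Box$

\end{document}
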